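\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Sharp Generic Smoothness of the Pareto Front at Regular Extremals of Multiobjective Optimal Control Problems with Mixed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smoothness of the local Pareto front of a $C^\infty$ optimal control problem with $k\ge2$ objectives, endpoint constraints and mixed constraints $g(t,x,u)\le c(t)$. We work at regular extremals: the control is continuous, the active mixed constraints are linearly independent, the weights and the active endpoint multipliers are positive, and Legendre, second-order and controllability conditions hold. Nothing is assumed about junction points. For a residual set of functions $c$, the front is of class $C^{2,1/k}$, and of class $W^{3,\rho}$ for all $\rho<2$, at every regular extremal. Both exponents are sharp on open sets of problems. We compute the leading singular term when the tangencies of highest order involve one constraint at a time. The four-objective smart grid model of Adly and Kien attains the exponent $1/4$ for an open set of data.
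\end{abstract}

\section{Introduction}

Let $k\ge 2$. This paper deals with the problem $({\rm P}_c)$:
\begin{align*}
&J(x,u)=\big(J_1(x,u),\dots,J_k(x,u)\big)\to\min,\\
&\dot x(t)=\varphi(t,x(t),u(t))\ \text{ a.e.},\quad x(0)=x_0,\\
&h(x(1))\le0,\\
&g(t,x(t),u(t))\le c(t)\ \text{ a.e.},
\end{align*}
where $z=(x,u)\in Z:=C([0,1],\R^n)\times L^\infty([0,1],\R^m)$ and
\[
J_i(x,u)=\ell_i(x(1))+\int_0^1L_i(t,x(t),u(t))\,dt .
\]
The functions $\ell,L,\varphi,h,g$ are defined everywhere and are of class $C^\infty$. The \emph{capacity} $c$ belongs to $\mathcal E:=C^\infty(\R,\R^r)$. Spaces of smooth functions carry the topology of locally uniform convergence of all derivatives, so $\mathcal E$ is a separable Fr\'echet space.

Adly and Kien \cite{AK} studied this problem with $c=0$, following the work \cite{KTY} on free endpoints. They gave KKT conditions and second-order conditions for locally strong Pareto solutions. In place of the positive linear independence used by Dmitruk and Osmolovskii \cite{DO}, they require the rows of $g_u$ to be linearly independent, and they obtain normality from a controllability or Slater-type condition. Their results describe one solution at a time. The trade-offs which motivate their smart grid model concern the whole family of solutions, and this leads to our question: \emph{how smooth is the Pareto front under hypotheses of this kind?}

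In finite dimensions the structure of Pareto sets has been studied in detail (see, for instance, \cite{GPD,LP}). There the curvature of a value function typically jumps when an inequality becomes active \cite{JJT}. A mixed constraint behaves differently, because it becomes active on an arc of small length. Such a change of structure passes through a tangency between the extremal and the constraint, and a $(k-1)$-parameter family of solutions cannot in general avoid tangencies.

The closest earlier results come from sensitivity analysis. Under linear independence, controllability and coercivity conditions, solutions of parametric control problems are Lipschitz \cite{DH} and Bouligand differentiable \cite{Mal} in the parameter. This yields $C^{1,1}$ value functions with second-order expansions. Continuous differentiability of the solutions was proved by shooting in \cite{MP,MM}, assuming finitely many nontangential junctions; see also \cite{BH}. Thus the existence of a second derivative of the front is to be expected. To our knowledge, its modulus of continuity across changes of structure, and the role of the number of objectives, have not been determined.

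Near a regular extremal of finite order (Definitions \ref{def-reg} and \ref{def-order}) the local front is a graph $J_k=V(J_1,\dots,J_{k-1})$. Our contributions are the following.
\begin{enumerate}
\item If the tangencies have order at most $q$, then $V\in C^{2,1/q}$. If $q\ge2$ and the tangencies of order $q$ involve one constraint at a time, the term of degree $2+1/q$ of $V$ is given by an explicit formula (Theorems \ref{thm-holder} and \ref{thm-sing}).
\item Fix all data except $c$. For a residual set of capacities, at every regular extremal,
\[
V\in C^{2,1/k}\qquad\text{and}\qquad V\in W^{3,\rho}\quad\text{for all }1\le\rho<2
\]
(Theorems \ref{thm-gen} and \ref{thm-cons}). If $k=2$, then $V$ either is $C^{2,1}$ or has a nonzero term of degree $5/2$.
\item For every $k$, neither exponent can be improved, even if all the data may be perturbed (Theorem \ref{thm-sharp}).
\item Under positive linear independence alone, twice differentiability fails for an open set of capacities (Example \ref{ex-pli}). So the front distinguishes the hypothesis of \cite{AK} from that of \cite{DO}.
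\end{enumerate}
These results are local. The global front of a nonconvex problem may also have corners where two local fronts cross.

Several ideas are borrowed. The shooting method is that of \cite{MP,MM}. The power $5/2$ is the variational counterpart of the $3/2$ law for grazing orbits of continuous piecewise smooth flows \cite{DN,dBBC}, and fractional powers also occur in Arnold's problem of optimization in the mean \cite{Arn}. Transversality has been applied to control problems without pointwise constraints, for instance in \cite{BMN}. Uniform bounds on the number of switchings are known for classes of piecewise analytic and piecewise affine systems \cite{Sus,Shen}. We need such a bound for smooth data and several simultaneous tangencies, and we derive it from a vector form of Rolle's theorem modelled on P\'olya's factorization \cite{Pol}.

Section 2 contains two abstract lemmas. The theorems are stated and proved in Section 3. Section 4 treats the smart grid model.

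\section{Sign changes and transversality}

We write $|E|$ for the Lebesgue measure of a set $E$ and $a_+=\max(a,0)$. The letter $C$ denotes constants which may change from line to line. We shall use the classical sublevel estimate (see \cite{CCW}): if $f$ is smooth on an interval, $i\ge1$ and $|f^{(i)}|\ge\gamma>0$ there, then
\begin{equation}\label{sublevel}
|\{t:|f(t)|\le\eps\}|\le C_i(\eps/\gamma)^{1/i}.
\end{equation}

A function $v$ from an interval to $\R^d$ is called \emph{$\alpha$-narrow} if it does not vanish and there is a unit vector $e$ with $\big|v(t)/|v(t)|-e\big|\le\alpha$ for all $t$.

\begin{lemma}\label{lem-rolle}
Given integers $d,\kappa\ge1$ and numbers $K,\alpha>0$, there are $\delta>0$ and $N$ with the following property. Let $\Delta$ be an interval of length at most $\delta$. Let $s_0,\dots,s_{\kappa-1}:\Delta\to\R^d$ be Lipschitz, let $s_\kappa$ be continuous and $\delta$-narrow, and suppose that
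\[
|\dot s_i-s_{i+1}|\le K|s_0|\quad\text{a.e.},\qquad 0\le i<\kappa .
\]
Then one can remove at most $N$ points from $\Delta$ so that $s_0$ is $\alpha$-narrow on each remaining interval.
\end{lemma}

\begin{proof}
\emph{Step 1. If $\dot v$ is continuous and $\beta$-narrow with $\beta\le1/4$, then after removing at most $1+4/\beta$ points, $v$ is $5\beta$-narrow on each remaining interval.}

Let $e$ be the unit vector associated with $\dot v$. The function $\zeta=\langle v,e\rangle$ is strictly increasing, and $v=\zeta e+\psi(\zeta)$, where $\psi\perp e$ is $2\beta$-Lipschitz. Let $\zeta_0$ be the point nearest to $0$ in the closure of the range of $\zeta$, and put $\tilde v=\zeta e+\psi(\zeta_0)$. Since $|\zeta-\zeta_0|\le|\zeta|$, we have $|v-\tilde v|\le2\beta|\tilde v|$. So where $\zeta\ne0$, both vectors are nonzero and their directions differ by at most $4\beta$. The direction of $\tilde v$ moves monotonically along a half circle, or equals $\pm e$ if $\psi(\zeta_0)=0$. Remove the zero of $\zeta$ and at most $4/\beta$ further points, so that this direction varies by at most $\beta$ on each piece. This proves the assertion.

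\medskip
\noindent\emph{Step 2. Elimination of the error terms.}

Write $\dot s_i=s_{i+1}+B_is_0$ with measurable matrices $B_i$ of norm at most $K$. Then $\mathbf s=(s_0,\dots,s_{\kappa-1})$ satisfies $\dot{\mathbf s}=A\mathbf s+(0,\dots,0,s_\kappa)$. The block matrix $A$ is bounded, has identity blocks on the first superdiagonal and vanishes above it. Let $\Pi$ retain the blocks on and below the diagonal. In the space of block lower triangular matrices, solve
\[
\dot T=-\Pi(TAT^{-1})\,T,\qquad T=\mathrm{Id}\ \text{ at one point of }\Delta .
\]
For small $\delta$ the solution exists on $\Delta$ and $|T-\mathrm{Id}|\le C\delta$, with $C=C(d,\kappa,K)$. The only nonzero blocks of $TAT^{-1}$ above the diagonal are $T_{ii}T_{i+1,i+1}^{-1}$, in position $(i,i+1)$. Hence $(v_0,\dots,v_{\kappa-1})=T\mathbf s$ and $v_\kappa=s_\kappa$ satisfy
\[
\dot v_i=G_iv_{i+1}\quad(0\le i<\kappa),\qquad s_0=T_{00}^{-1}v_0,
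\]
where $G_i$ and $T_{00}^{-1}$ are continuous and within $C\delta$ of the identity. Multiplication by such a matrix turns a $\beta$-narrow function into a $(\beta+C\delta)$-narrow one. Apply Step 1 successively to $v_{\kappa-1},\dots,v_0$. We find that $s_0$ is $C\delta$-narrow on each of a number of intervals bounded in terms of $d,\kappa,K,\delta$. It remains to choose $\delta$ small.
\end{proof}

\begin{lemma}\label{lem-sard}
Let $\mathcal F$ map a neighborhood of $(\bar\zeta,\bar c)\in\R^a\times\mathcal E$ into $\R^b$. Assume that $\mathcal F$ is $C^\infty$ when $c$ is restricted to any finite-dimensional affine subspace, and that $\mathcal F$, $D_\zeta\mathcal F$ and $D_c\mathcal F\,\psi$ $(\psi\in\mathcal E)$ are continuous. If the total derivative at $(\bar\zeta,\bar c)$ is onto, then there is a neighborhood $B\times\mathcal O$ of this point such that the set
\[
\{c\in\mathcal O:\ \mathcal F(\zeta,c)=0\text{ and }D_\zeta\mathcal F(\zeta,c)\text{ is not onto for some }\zeta\in B\}
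\]
is nowhere dense.
\end{lemma}

\begin{proof}
There is a finite-dimensional subspace $E\subset\mathcal E$ such that the derivative restricted to $\R^a\times E$ is onto at $(\bar\zeta,\bar c)$. It is then onto on an open product neighborhood $B_1\times\mathcal O$. Let $B\subset B_1$ be a compact neighborhood of $\bar\zeta$. The displayed set is closed in $\mathcal O$. By the parametric transversality theorem \cite[Chapter 3]{Hir}, it meets each affine space $c+E$ in a null set. So its interior is empty.
\end{proof}

\section{Main results}

Let $\Phi$ be the feasible set of $({\rm P}_c)$. A hat deletes the $k$-th component, so that $\hat J=(J_1,\dots,J_{k-1})$. We normalize the weights as $\lambda=(\hat\lambda,1)$ and put $H=\lambda^TL+p^T\varphi+\theta^Tg$. Up to this normalization and the sign of $p$, the KKT conditions of \cite{AK} are
\begin{align}
&\dot p=-H_x,\quad p(1)=\ell'(x(1))^T\lambda+h'(x(1))^Tl,\quad l\ge0,\quad l^Th(x(1))=0,\label{kkt1}\\
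&H_u=0,\quad\theta\ge0,\quad g\le c,\quad\theta^T(g-c)=0.\label{kkt2}
\end{align}
Let $\bar z\in\Phi$ satisfy them with multipliers $(\bar\lambda,\bar l,\bar p,\bar\theta)$, where $\bar u$ and $\bar\theta$ are continuous. The symbol $[t]$ means evaluation along $\bar z$, and primes on $g$ and $H$ denote derivatives in $(x,u)$. Put
\[
I_0(t)=\{j:g_j[t]=c_j(t)\},\qquad I_+(t)=\{j:\bar\theta_j(t)>0\},\qquad W(t)=I_0(t)\setminus I_+(t).
\]
We denote by $h_*$ and $l_*$ the components of $h$ and $l$ for which $h_i(\bar x(1))=0$.

Let $\mathcal D$ be the space of pairs $e=(\chi,v)$ with $v\in L^2$, $\dot\chi=\varphi_x[t]\chi+\varphi_u[t]v$ and $\chi(0)=0$. Define
\begin{align*}
\mathcal C_2&=\{e\in\mathcal D:\ DJ(\bar z)e\le0,\ h_*'\chi(1)\le0,\ g_j'[t]e(t)\le0\text{ for }j\in I_0(t)\text{ a.e.}\},\\
\mathcal N&=\{e\in\mathcal D:\ g_j'[t]e(t)=0\text{ for }j\in I_0(t)\text{ a.e.}\},\\
Q(e,\tilde e)&=(\bar\lambda^T\ell+\bar l^Th)''(\bar x(1))(\chi(1),\tilde\chi(1))+\int_0^1H''[t](e,\tilde e)\,dt .
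\end{align*}

\begin{definition}\label{def-reg}
The point $\bar z$, together with its multipliers, is a \emph{regular extremal} if the following conditions hold.
\begin{enumerate}
\item[$(R1)$] For every $t$, the gradients $g_{ju}[t]$, $j\in I_0(t)$, are linearly independent.
\item[$(R2)$] For every $t$, $H_{uu}[t]$ is positive definite.
\item[$(R3)$] All components of $\bar\lambda$ and $\bar l_*$ are positive.
\item[$(R4)$] $Q(e,e)>0$ for all $e\in\mathcal C_2\setminus\{0\}$.
\item[$(R5)$] The linear map $\mathcal N\ni e\mapsto(D\hat J(\bar z)e,\,h_*'\chi(1))$ is onto.
\end{enumerate}
\end{definition}

Condition $(R1)$ is hypothesis $(H3)$ of \cite{AK} restricted to the active constraints, and $(R4)$ is their strict second-order condition. Their Legendre condition is imposed on $\lambda^TL$; it agrees with $(R2)$ when $\varphi$ and $g$ are affine in $u$. Condition $(R5)$ is the analogue of their controllability hypothesis $(H5)$, with $k-1$ objectives treated as additional endpoint constraints.

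We first eliminate the control. Let $w=(x,p,\hat\lambda,\xi)$, where $\xi(t)=\int_0^t\hat L\,ds$. By Robinson's theorem \cite[Theorems 2.1 and 4.1]{Rob}, the KKT system of a smooth parametric program has a locally unique solution, Lipschitz in the parameter, if linear independence and the strong second-order condition hold. We apply this to \eqref{kkt2} with parameter $(t,w)$, using $(R1)$, $(R2)$ and compactness of $[0,1]$. In a tube around the graph of $\bar w$ we obtain a unique solution $(u,\theta)(t,w)$ near $(\bar u(t),\bar\theta(t))$, and it is Lipschitz. With this solution put
\[
F(t,w)=(\varphi,-H_x,0,\hat L),\qquad\sigma(t,w)=\theta+g-c,\qquad I(t,w)=\{j:\sigma_j>0\}.
\]
Then $\theta=\max(\sigma,0)$, $g-c=\min(\sigma,0)$, and $\bar w$ solves $\dot w=F(t,w)$.

A set $I$ is \emph{admissible at $\tau$} if $I_+(\tau)\subset I\subset I_0(\tau)$. For such a set the system
\[
H_u=0,\qquad g_j=c_j\ \ (j\in I),\qquad\theta_j=0\ \ (j\notin I)
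\]
has a nonsingular Jacobian in $(u,\theta)$, hence a smooth solution near $(\tau,\bar w(\tau))$. Substituting this solution in the formulas for $F$ and $\sigma$ gives smooth maps $F^I$ and $\sigma^I$. Let $X^I=\partial_t+F^I\cdot\partial_w$. At every point near $(\tau,\bar w(\tau))$, the set $I=I(t,w)$ is admissible at $\tau$, and $F=F^I$, $\sigma=\sigma^I$ at that point.

\begin{definition}\label{def-order}
A \emph{contact} is a pair $(\tau,j)$ with $j\in W(\tau)$. The contact time $\tau$ is \emph{simple} if $W(\tau)$ has one element. For $I$ admissible at $\tau$, the order of the contact is
\[
q^I_j(\tau)=\inf\{i\ge1:\ (X^I)^i\sigma_j^I(\tau,\bar w(\tau))\ne0\}.
\]
The \emph{order} of $\bar z$ is the supremum of all these numbers. It is $1$ if there is no contact.
\end{definition}

A simple interior contact of order $1$ is a nontangential junction. Order $2$ occurs when a boundary arc is born or two arcs merge. The next two lemmas use only $(R1)$ and $(R2)$.

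\begin{lemma}\label{lem-compare}
Let $I\subsetneq I'$ be admissible at $\tau$ and let $S=I'\setminus I$. Let $M$ be the Schur complement of the $I\times I$ block in the positive definite matrix $(g_{I'u}H_{uu}^{-1}g_{I'u}^T)[\tau]$, and put $\Gamma(s)=\min(s,0)+M\max(s,0)$.

\noindent$(a)$ One has $|s-\tilde s|\le C|\Gamma(s)-\Gamma(\tilde s)|$. As $(t,w)\to(\tau,\bar w(\tau))$ with $I\subset I(t,w)\subset I'$,
\[
\sigma_S^I=\Gamma(\sigma_S)+o(|\sigma_S|),\qquad|\sigma_S|+|F-F^I|=O(|\sigma_S^I|).
\]
$(b)$ If $S=\{j\}$, there are smooth functions $\mu>0$ and $b_{ii'}$ near $(\tau,\bar w(\tau))$, with $\mu(\tau,\bar w(\tau))=M$, such that
\begin{equation}\label{triang}
(X^{I'})^i\sigma_j^{I'}=\mu^{-1}(X^I)^i\sigma_j^I+\sum_{i'<i}b_{ii'}(X^I)^{i'}\sigma_j^I\qquad(i\ge0).
\end{equation}
In particular $q_j^I(\tau)=q_j^{I'}(\tau)$.
\end{lemma}

\begin{proof}
Let $a=\max(s,0)-\max(\tilde s,0)$ and $b=\min(s,0)-\min(\tilde s,0)$. Then $\langle a,b\rangle\ge0$ and $\Gamma(s)-\Gamma(\tilde s)=b+Ma$. Taking the scalar product with $a$ gives $|a|\le C|b+Ma|$. The same bound follows for $b$, and hence for $s-\tilde s=a+b$.

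Now solve the equations $H_u=0$, $g_I=c_I$, $\theta_j=0$ $(j\notin I')$, keeping $\theta_S=\vartheta$ as a parameter. Then $(g-c)_S$ becomes a smooth function $G(t,w,\vartheta)$ with $G(t,w,0)=\sigma_S^I$. Differentiating the equations gives $G_\vartheta(\tau,\bar w(\tau),0)=-M$. If $I\subset I(t,w)\subset I'$, the solution of \eqref{kkt2} corresponds to $\vartheta=\max(\sigma_S,0)$, and there $G=\min(\sigma_S,0)$. Taylor's formula in $\vartheta$ yields $(a)$.

If $S=\{j\}$, then $\vartheta=\sigma_j^{I'}$ is the root of $G$. Hence $\sigma_j^I=\mu\sigma_j^{I'}$, where $\mu=-\int_0^1G_\vartheta(t,w,s\sigma_j^{I'})\,ds$. In the same way, $F^{I'}-F^I$ is the product of $\sigma_j^I$ and a smooth map. Formula \eqref{triang} follows by induction on $i$.
\end{proof}

\begin{lemma}\label{lem-count}
Let $\bar z$ have finite order $q$. There are $N$ and $C$ such that for every solution $w(\cdot)$ of $\dot w=F(t,w)$ sufficiently close to $\bar w$, the functions $\sigma_j(t,w(t))$ have at most $N$ zeros in $[0,1]$, and
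\begin{equation}\label{omega}
\omega(\eps,w):=\big|\{t\in[0,1]:\ \min_j|\sigma_j(t,w(t))|\le\eps\}\big|\le C\eps^{1/q}\qquad(\eps>0).
\end{equation}
If all orders at $\tau$ are at most $q'$, the times near $\tau$ contribute $O(\eps^{1/q'})$ to $\omega$.
\end{lemma}

\begin{proof}
By compactness it suffices to work near one point $(\tau,\bar w(\tau))$. We claim that for all admissible $I\subset I'$ there are a neighborhood of this point and a number $N$ with the following property. Along any solution arc in the neighborhood on which $I\subset I(t,w(t))\subset I'$, the set $I(t,w(t))$ is locally constant outside at most $N$ times.

We use induction on the cardinality of $S=I'\setminus I$. The case $S=\emptyset$ is trivial. Otherwise let $\kappa=\min_{j\in S}q_j^I(\tau)$ and $s_i(t)=(X^I)^i\sigma_S^I(t,w(t))$. The function $s_\kappa$ stays close to a fixed nonzero vector. By Lemma \ref{lem-compare}$(a)$,
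\[
|\dot s_i-s_{i+1}|\le C|F-F^I|\le K|s_0|\qquad(0\le i<\kappa).
\]
Fix a small $\alpha>0$ and shrink the neighborhood. Lemma \ref{lem-rolle} divides the arc into a bounded number of pieces on which $s_0$ is $\alpha$-narrow. On such a piece put $v=\sigma_S/|s_0|$. Since $\Gamma$ is positively homogeneous, Lemma \ref{lem-compare}$(a)$ allows us to assume that $\big|\Gamma(v)-s_0/|s_0|\big|\le\alpha$. Therefore $|v|\ge1/C$, and $v$ oscillates by at most $C\alpha$, with $C$ depending only on $M$. For small $\alpha$, some component $\sigma_j$, $j\in S$, has no zero on the piece. The induction hypothesis applies there to the pair $(I\cup\{j\},I')$ or to the pair $(I,I'\setminus\{j\})$. This proves the claim.

Apply the claim to the pair $(I_+(\tau),I_0(\tau))$. On an interval where $I(t,w(t))=I$, the function $\sigma_j(t,w(t))$ is smooth and its $i$-th derivative is $(X^I)^i\sigma_j^I$. If $j\in W(\tau)$, the derivative of order $q_j^I(\tau)$ is bounded away from zero. If $j\notin W(\tau)$, the function itself is bounded away from zero. Rolle's theorem and \eqref{sublevel} complete the proof.
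\end{proof}

Our first theorem bounds the smoothness of the front from below in terms of the order.

\begin{theorem}\label{thm-holder}
Let $\bar z$ be a regular extremal of finite order $q$, and let $\bar y=\hat J(\bar z)$. There are a neighborhood $\mathcal U$ of $\bar z$ in $Z$, an open ball $Y$ centered at $\bar y$, a number $\gamma>0$ and points $z(y)\in\Phi\cap\mathcal U$ $(y\in Y)$, with $z(\bar y)=\bar z$ and $\hat J(z(y))=y$, such that:

\noindent$(i)$ for all $y\in Y$ and $z\in\Phi\cap\mathcal U$,
\begin{equation}\label{growth}
\max_i\big(J_i(z)-J_i(z(y))\big)\ge\gamma\|u-u(y)\|_2^2,
\end{equation}
and the points $z(y)$ are exactly the Pareto solutions on $\Phi\cap\mathcal U$ with $\hat J\in Y$;

\noindent$(ii)$ the function $V(y)=J_k(z(y))$ belongs to $C^{2,1/q}(Y)$.
\end{theorem}

We call the graph of $V$ the \emph{local Pareto front} at $\bar z$. The ball $Y$ will be reduced when necessary.

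\begin{proof}
\emph{Step 1. Smoothness of the flow.}

For $\pi=(p_0,\hat\lambda,l_*)$ near the reference value $\bar\pi$, let $w(\cdot;\pi)$ solve $\dot w=F(t,w)$ with $w(0)=(x_0,p_0,\hat\lambda,0)$. It is Lipschitz in $\pi$. By Lemma \ref{lem-count}, the bounded matrix $A(t;\pi)=F_w(t,w(t;\pi))$ exists except at finitely many times.

Let $w$ and $\tilde w$ correspond to $\pi$ and $\tilde\pi$, with $|\pi-\tilde\pi|=\eps$. Outside a set of times of measure $\omega(C\eps,w)$, no component of $\sigma(t,\cdot)$ vanishes on the segment $[w(t),\tilde w(t)]$. At these times $F$ agrees with a single $F^I$ near the segment, so
\[
|F(t,\tilde w)-F(t,w)-A(t;\pi)(\tilde w-w)|\le C\eps^2,\qquad|A(t;\tilde\pi)-A(t;\pi)|\le C\eps .
\]
At the other times the two left-hand sides are at most $C\eps$ and $C$. By Gronwall's inequality, $\pi\mapsto w(\cdot;\pi)$ is differentiable in the uniform norm, its derivative solves $\delta\dot w=A\,\delta w$, and
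\begin{equation}\label{flow}
\|w_\pi(\cdot;\tilde\pi)-w_\pi(\cdot;\pi)\|_\infty\le C\big(\eps+\omega(C\eps,w)\big)\le C\eps^{1/q}.
\end{equation}
In particular $w$ is $C^1$ in $(t,\pi)$.

\medskip
\noindent\emph{Step 2. The shooting map.}

Define $\Psi=(\Psi_0,\Psi_1)$ by
\[
\Psi_0(\pi)=\big(p(1)-\ell'(x(1))^T\lambda-h_*'(x(1))^Tl_*,\ h_*(x(1))\big),\qquad\Psi_1(\pi)=\hat\ell(x(1))+\xi(1).
\]
This is a $C^{1,1/q}$ map between spaces of equal dimension. A variation $\delta\pi$ produces bounded variations $d=(\delta x,\delta u)\in\mathcal D$, $\delta\theta$ and $\delta\sigma$, defined a.e., with
\begin{equation}\label{split}
\delta\theta_j=\mathbf 1_{\{\sigma_j>0\}}\delta\sigma_j,\qquad g_j'd=\mathbf 1_{\{\sigma_j<0\}}\delta\sigma_j .
\end{equation}
Here and in the next identity, $\mathcal D$, $Q$ and all derivatives are taken along the trajectory given by $\pi$. Suppose that $D\Psi_0\,\delta\pi=0$. Linearize $\dot p=-H_x$ and $H_u=0$, and integrate $\frac d{dt}(\delta p^T\chi)$ over $[0,1]$. We obtain
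\begin{equation}\label{green}
Q(d,e)+\delta\hat\lambda^TD\hat Je+\delta l_*^Th_*'\chi(1)+\int_0^1\delta\theta^Tg'e\,dt=0\qquad\forall e=(\chi,v)\in\mathcal D .
\end{equation}

Now let $D\Psi(\bar\pi)\delta\pi=0$. Since $I_0(t)=I_+(t)$ a.e., we have $d\in\mathcal N$. Moreover $D\hat Jd=0$ and $h_*'\delta x(1)=0$. The KKT conditions give
\[
\bar\lambda^TDJd+\bar l_*^Th_*'\delta x(1)+\int_0^1\bar\theta^Tg'd\,dt=0,
\]
so $DJ_kd=0$ and $d\in\mathcal C_2$. Taking $e=d$ in \eqref{green} gives $Q(d,d)=0$, and $d=0$ by $(R4)$. Taking $e\in\mathcal N$ and using $(R5)$, we get $\delta\hat\lambda=0$ and $\delta l_*=0$. Thus $\delta w(1)=0$, so $\delta w\equiv0$ and $\delta\pi=0$.

Hence $\pi(y)=\Psi^{-1}(0,y)$ is defined and of class $C^{1,1/q}$ near $\bar y$. Write $w(t;y)=w(t;\pi(y))$. By $(R3)$, the corresponding pair $z(y)$ is feasible and satisfies \eqref{kkt1}--\eqref{kkt2}, and $\hat J(z(y))=y$. This pair and its multipliers are Lipschitz in $y$ in the uniform norm.

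\medskip
\noindent\emph{Step 3. Proof of $(i)$.}

Let $\lambda,l,\theta$ be the multipliers of $z(y)$ and let $z\in\Phi$. Taylor's formula for the Lagrangian, with the estimate $\|x-x(y)\|_\infty\le C\|u-u(y)\|_2$, gives
\begin{multline}\label{lagr}
\lambda^T\big(J(z)-J(z(y))\big)+l_*^Th_*(x(1))+\int_0^1\theta^T(g(t,z)-c)\,dt\\
=\tfrac12Q(z-z(y),z-z(y))+o(\|u-u(y)\|_2^2)
\end{multline}
as $(y,z)\to(\bar y,\bar z)$.

Suppose that \eqref{growth} fails for all $\mathcal U,Y,\gamma$. Then there are $y_\nu\to\bar y$ and feasible $z_\nu\to\bar z$ such that $\eps_\nu=\|u_\nu-u(y_\nu)\|_2>0$ and $J_i(z_\nu)-J_i(z(y_\nu))\le\eps_\nu^2/\nu$ for all $i$. Put $e_\nu=(\chi_\nu,v_\nu)=(z_\nu-z(y_\nu))/\eps_\nu$. Along a subsequence, $v_\nu\rightharpoonup v$ in $L^2$ and $\chi_\nu\to\chi$ uniformly, and $e=(\chi,v)\in\mathcal D$. Dividing the inequalities for $J$ and $h_*$ by $\eps_\nu$ gives $DJ(\bar z)e\le0$ and $h_*'\chi(1)\le0$.

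Each of the three terms on the left of \eqref{lagr} is at most $o(\eps_\nu^2)$, and the right side is $O(\eps_\nu^2)$. So each term is $O(\eps_\nu^2)$. Hence the nonpositive functions
\[
\eps_\nu^{-1}\theta_j(y_\nu)\big(g_j(t,z_\nu)-g_j(t,z(y_\nu))\big)
\]
tend to $0$ in $L^1$. Their weak limit is $\bar\theta_jg_j'[t]e$, so $e\in\mathcal N$, and therefore $e\in\mathcal C_2$. Finally, \eqref{lagr} implies
\[
0\ge\limsup Q(e_\nu,e_\nu)=Q(e,e)+\limsup\int_0^1H_{uu}[t](v_\nu-v,v_\nu-v)\,dt .
\]
By $(R2)$ and $(R4)$, $e=0$ and $\|v_\nu\|_2\to0$. This contradicts $\|v_\nu\|_2=1$.

Thus \eqref{growth} holds, and we reduce $Y$ so that $z(Y)\subset\mathcal U$. Each $z(y)$ is then a Pareto solution on $\Phi\cap\mathcal U$. Any other point of this set with $\hat J=y$ has $J_k>V(y)$, so it is dominated.

\medskip
\noindent\emph{Step 4. Proof of $(ii)$.}

Take $z=z(\tilde y)$ in \eqref{lagr}, and let $\eps=|\tilde y-y|$. The endpoint term vanishes. The product $\theta_j(g_j-c_j)$ is nonzero only where $\sigma_j$ has opposite signs along the two trajectories, and there both factors are $O(\eps)$. Hence $V(\tilde y)-V(y)+\hat\lambda(y)^T(\tilde y-y)=O(\eps^2)$, that is, $\nabla V=-\hat\lambda$. By \eqref{flow},
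\begin{equation}\label{hess}
|D^2V(\tilde y)-D^2V(y)|\le C\big(\eps+\omega(C\eps,w(\cdot;y))\big)\le C\eps^{1/q}.
\end{equation}
The theorem is proved.
\end{proof}

We next identify the singular part of $V$. Let $\tau$ be a simple contact time of order $q$, with $W(\tau)=\{j\}$ and $I=I_+(\tau)$. Let $M_\tau>0$ be the number $M$ of Lemma \ref{lem-compare}, and put
\[
a_\tau=\nabla_y\,\sigma_j^I(\tau,w(\tau;y))\big|_{y=\bar y},\qquad\beta_\tau=\frac1{q!}(X^I)^q\sigma_j^I(\tau,\bar w(\tau)).
\]
Let $n_\tau^+$ and $n_\tau^-$ be the numbers of sides of $\tau$ in $[0,1]$ on which the $j$-th constraint is active and inactive, respectively. Their sum is $2$ if $0<\tau<1$, and $1$ otherwise.

\begin{theorem}\label{thm-sing}
Let $\bar z$ be a regular extremal of order $q$, with $2\le q<\infty$. Let $\mathcal T$ be the set of times at which the order $q$ is attained, and assume that these times are simple. If $P_2$ is the second-order Taylor polynomial of $V$ at $\bar y$, then
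\begin{equation}\label{expansion}
V(\bar y+\eta)=P_2(\eta)+\frac{q^2}{(q+1)(2q+1)}\sum_{\tau\in\mathcal T}\frac{n_\tau^-(a_\tau^T\eta)_+^{2+1/q}-n_\tau^+(-a_\tau^T\eta)_+^{2+1/q}}{M_\tau|\beta_\tau|^{1/q}}+o(|\eta|^{2+1/q}).
\end{equation}
\end{theorem}

\begin{proof}
Let $y=\bar y+\eta$ and $\eps=|\eta|$, and let $b\in\R^{k-1}$ be a unit vector. Denote by $d,\delta\theta,\delta\sigma$ the variations at $y$ produced by $\delta\pi=D\pi(y)b$. Bars denote the same objects at $\bar y$. We have $D\hat Jd=b$, $h_*'\delta x(1)=0$ and $\delta\hat\lambda=-D^2V(y)b$.

Write \eqref{green} at $y$, with the test pair whose control is $\delta\bar u$. Write it also at $\bar y$, with the test pair whose control is $\delta u$. The coefficients of the two identities differ by $O(\eps)$ uniformly, and the test pairs differ from $\bar d$ and $d$ by $O(\eps)$. Subtracting the identities and using \eqref{split}, we get
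\begin{align}
\big(D^2V(y)-D^2V(\bar y)\big)(b,b)&=\int_0^1\big(\delta\theta^T\bar g'\bar d-\delta\bar\theta^Tg'd\big)dt+O(\eps)\notag\\
&=\sum_j\int_0^1\big(\mathbf 1_{\{\sigma_j>0\}}-\mathbf 1_{\{\bar\sigma_j>0\}}\big)\delta\sigma_j\,\delta\bar\sigma_j\,dt+O(\eps).\label{recip}
\end{align}
The $j$-th integrand is bounded and is supported where $|\bar\sigma_j|\le C\eps$. This set shrinks to the finite set of contact times. By Lemma \ref{lem-count}, the contact times outside $\mathcal T$ contribute $O(\eps^{1/(q-1)})=o(\eps^{1/q})$.

Let $\tau\in\mathcal T$, with $j$ and $I$ as above. Near $\tau$, on the support of the integrand, one of the factors $\delta\sigma_j$, $\delta\bar\sigma_j$ is a variation of $\sigma_j^I$. The other is a variation of $\sigma_j^{I\cup\{j\}}=\mu^{-1}\sigma_j^I$. Their product is therefore $(a_\tau^Tb)^2/M_\tau+o(1)$.

The sign of $\sigma_j$ is that of the $C^1$ function $s(t,y)=\sigma_j^I(t,w(t;y))$. On each side of $\tau$ the reference trajectory follows one smooth field, so \eqref{triang} gives $s(t,\bar y)=\beta_\tau(t-\tau)^q(1+o(1))$. Thus the support lies in $|t-\tau|\le C\eps^{1/q}$, and uniformly on this interval
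\[
s(t,y)=\beta_\tau(t-\tau)^q+a_\tau^T\eta+o(\eps).
\]
On a side where $\beta_\tau(t-\tau)^q<0$, the difference of the indicators has integral $\big((a_\tau^T\eta)_+/|\beta_\tau|\big)^{1/q}+o(\eps^{1/q})$. On a side where $\beta_\tau(t-\tau)^q>0$, the integral is $-\big((-a_\tau^T\eta)_+/|\beta_\tau|\big)^{1/q}+o(\eps^{1/q})$.

Insert these values in \eqref{recip} with $b=\eta/|\eta|$. Taylor's formula with integral remainder gives \eqref{expansion}, because $\int_0^1(1-s)s^{1/q}ds=q^2/((q+1)(2q+1))$.
\end{proof}

It remains to find which orders occur for a typical capacity.

\begin{definition}\label{def-trans}
Let $\bar z$ be a regular extremal of finite order. Choose an admissible set $I_\tau$ at each contact time $\tau$. Introduce a variable $t_\tau$ near $\tau$ if $0<\tau<1$, and put $t_\tau=\tau$ if $\tau\in\{0,1\}$. Let $\Sigma$ be the $C^1$ map of $y$ and these variables whose components are
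\[
(X^{I_\tau})^i\sigma_j^{I_\tau}\big(t_\tau,w(t_\tau;y)\big),\qquad(\tau,j)\text{ a contact},\quad0\le i<q_j^{I_\tau}(\tau).
\]
We call $\bar z$ \emph{transversal} if, for every choice of the sets $I_\tau$, the derivative of $\Sigma$ at $y=\bar y$, $t_\tau=\tau$ is onto.
\end{definition}

By \eqref{triang}, the choice of $I_\tau$ does not matter at a simple contact time.

\begin{theorem}\label{thm-gen}
Fix all data except $c$. There is a residual set $\mathcal R\subset\mathcal E$ such that, for $c\in\mathcal R$, every regular extremal of $({\rm P}_c)$ has finite order and is transversal.
\end{theorem}

\begin{proof}
\emph{Step 1. Dependence on the capacity.}

The maps $F^I$ and $\sigma^I$ depend on $c$ only through the value $c(t)$, and they do so smoothly. The matrix $\partial\sigma^I/\partial c$ is block triangular, with diagonal blocks $-(g_{Iu}H_{uu}^{-1}g_{Iu}^T)^{-1}$ and $-\mathrm{Id}$. So it is invertible. For $i\ge1$, the function $(X^I)^i\sigma^I$ is the sum of $(\partial\sigma^I/\partial c)\,c^{(i)}(t)$ and a smooth function of $t,w,c(t),\dots,c^{(i-1)}(t)$. Hence, at a fixed point $(t,w)$, the variations of finitely many of the quantities $(X^I)^i\sigma_j^I$ can be prescribed arbitrarily by choosing a finite jet of the variation of $c$ at $t$.

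\medskip
\noindent\emph{Step 2. The order is generically finite.}

Let $\kappa=2+\dim w$. A contact of order at least $\kappa$ gives a zero of
\[
\mathcal F(\zeta,c)=\big((X^I)^i\sigma_j^I(t,w)\big)_{0\le i<\kappa},\qquad\zeta=(t,w).
\]
The total derivative is onto by Step 1, while $D_\zeta\mathcal F$ is never onto since $\dim\zeta<\kappa$. Consider, for fixed $I$ and $j$, the set of all tuples $(\tau,w(\tau),u(\tau),\theta(\tau),c)$ arising from such contacts. By local uniqueness in the implicit function theorem, nearby tuples define the same map $\mathcal F$. By Lemma \ref{lem-sard}, each tuple has a neighborhood in this set whose projection to $\mathcal E$ is nowhere dense. The set is separable and metrizable, so countably many such neighborhoods cover it. Hence, outside a meagre set of capacities, all regular extremals have order less than $\kappa$.

\medskip
\noindent\emph{Step 3. A smooth substitute for $\Sigma$.}

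The map $\Sigma$ is in general too rough for Sard's theorem. Let $\bar z$ be a regular extremal of finite order for the capacity $\bar c$, and choose sets $I_\tau$. Let $\tau_1<\dots<\tau_N$ be the interior contact times, and put $\tau_0=t_0=0$ and $\tau_{N+1}=t_{N+1}=1$. On $(\tau_\nu,\tau_{\nu+1})$ the set $I_+(t)$ has a constant value $I^\nu$. This set is admissible on the closed interval, so $F^{I^\nu}$ is smooth near the closed arc.

For $\zeta=(\pi,t_1,\dots,t_N)$ near $\bar\zeta=(\bar\pi,\tau_1,\dots,\tau_N)$ and $c$ near $\bar c$, define the \emph{broken trajectory} $\tilde w$ as follows. It starts at the point given by $\pi$, is continuous, and follows $F^{I^\nu}$ on $[t_\nu,t_{\nu+1}]$, whatever the signs of the functions $\sigma_j^{I^\nu}$. Let $\mathcal F(\zeta,c)$ consist of the expressions which define $\Psi_0$ and $\Sigma$, evaluated on $\tilde w$. This map has the smoothness required in Lemma \ref{lem-sard}.

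At $(\bar\zeta,\bar c)$, consecutive fields agree at $(\tau_\nu,\bar w(\tau_\nu))$. So a variation of $t_\nu$ has no first-order effect at later times, and the derivative of $\tilde w(t_\nu)$ in $t_\nu$ is $\dot{\bar w}(\tau_\nu)$. The derivative in $\pi$ solves $\delta\dot w=A(t;\bar\pi)\delta w$. Thus broken and true trajectories give the same derivative in $\zeta$ at this point. Since $D\Psi_0(\bar\pi)$ is onto and its kernel is the range of $D\pi(\bar y)$, we conclude that
\begin{equation}\label{equiv}
D\Sigma\text{ is onto}\quad\Longleftrightarrow\quad D_\zeta\mathcal F(\bar\zeta,\bar c)\text{ is onto}.
\end{equation}

We claim that the total derivative of $\mathcal F$ is always onto. A variation $\psi$ of $c$ produces a variation of $\tilde w$ of size $O(\|\psi\|_{L^1(0,1)})$. We can prescribe finite jets of $\psi$ at the contact times while making this norm arbitrarily small. By Step 1, every vector with zero $\Psi_0$-component lies in the closure of the range of the derivative. The range is finite-dimensional, so it contains these vectors. Since $D\Psi_0(\bar\pi)$ is onto, the claim follows.

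\medskip
\noindent\emph{Step 4. Conclusion.}

Consider all triples formed by a capacity, a regular extremal of finite order and a choice of sets $I_\tau$ for which $D\Sigma$ is not onto. Classify them by their discrete data: the active endpoint constraints, the number $N$, the sets $I^\nu$, and the sets $W(\tau)$, $I_\tau$ and the orders at $\tau_0,\dots,\tau_{N+1}$. There are countably many classes. Give each class the separable metrizable topology defined by $c$, $l$, the contact times and the uniform norm of $(w,u,\theta)$.

All triples close to a given one in its class are zeros of the same map $\mathcal F$, and $D_\zeta\mathcal F$ is not onto there by \eqref{equiv}. By Lemma \ref{lem-sard}, their capacities form a nowhere dense set. A countable covering, as in Step 2, completes the proof.
\end{proof}

\begin{theorem}\label{thm-cons}
Let $\bar z$ be a transversal regular extremal of order $q$, for instance any regular extremal with $c\in\mathcal R$. If $Y$ is small enough, then:

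\noindent$(i)$ $q\le k$, and so $V\in C^{2,1/k}(Y)$;

\noindent$(ii)$ for $1\le i\le k-1$, the set of points of $Y$ near which $V$ is not $C^{2,1/i}$ has Hausdorff dimension at most $k-1-i$;

\noindent$(iii)$ $V\in W^{3,\rho}(Y)$ for every $1\le\rho<2$;

\noindent$(iv)$ if $q\ge2$ and the times in $\mathcal T$ are simple, which is automatic for $q=k$, then the sum in \eqref{expansion} is not identically zero, and $V$ is not $C^{2,\alpha}$ near $\bar y$ for any $\alpha>1/q$.
\end{theorem}

\begin{proof}
$(i)$ and $(iv)$. The components of $\Sigma$ attached to one time $\tau$ depend on at most $k$ variables. Hence $\sum_{j\in W(\tau)}q_j^I(\tau)\le k$ for every admissible $I$. This gives $(i)$, and shows that a contact time of order $k$ is simple. If $q\ge2$ and $\tau\in\mathcal T$ is simple, choose $I_\tau=I_+(\tau)$. The component with $i=0$ has gradient $a_\tau$ in $y$ and zero derivative in $t_\tau$. So the vectors $a_\tau$, $\tau\in\mathcal T$, are linearly independent. Choose $\eta$ so that $a_\tau^T\eta=\pm1$ for one $\tau$ and the other products vanish. For at least one sign, the sum in \eqref{expansion} is nonzero.

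$(ii)$. Conditions $(R1)$ and $(R2)$ hold along $z(y)$ for $y\in Y$. If $z(y)$ has order at most $i$, then Lemma \ref{lem-count}, applied along $z(y)$, and \eqref{hess} show that $V$ is $C^{2,1/i}$ near $y$. Otherwise there are a contact $(\tau,j)$ of $\bar z$, a set $I$ admissible at $\tau$ and a time $t$ near $\tau$ such that
\[
(X^I)^{i'}\sigma_j^I(t,w(t;y))=0\qquad(0\le i'\le i).
\]
For small $Y$ this forces $q_j^I(\tau)>i$. By transversality, these equations define a $C^1$ manifold of dimension $k-1-i$ in the variables $(t,y)$, possibly with boundary. Projection to $Y$ does not increase the dimension.

$(iii)$. We may assume $1<\rho<2$. By \eqref{hess} and the characterization of $W^{1,\rho}$ by translations \cite[Proposition 9.3]{Bre}, it is enough to prove that
\begin{equation}\label{Lrho}
\Big(\int_Y\omega(\eps,w(\cdot;y))^\rho\,dy\Big)^{1/\rho}\le C\eps
\end{equation}
for small $\eps$. Only times near the contact times of $\bar z$ contribute. Fix a contact $(\tau,j)$ and an admissible set $I$. Let $f_0(t,y)$ and $f_1(t,y)$ be the values of $\sigma_j^I$ and $X^I\sigma_j^I$ at $(t,w(t;y))$. We must estimate the measure of
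\[
E(y)=\{t\text{ near }\tau:\ I(t,w(t;y))=I,\ |f_0(t,y)|\le\eps\}.
\]
By Lemma \ref{lem-count}, the times with index set $I$ form, up to finitely many points, a bounded number of intervals. On them $\partial_tf_0=f_1$. If $q_j^I(\tau)=1$, then $|E(y)|\le C\eps$.

Suppose that $q_j^I(\tau)\ge2$. We may assume $|f_1|\le1$. For $\nu\ge0$, let $\omega_\nu(y)$ be the measure of the part of $E(y)$ where $2^{-\nu-1}<|f_1|\le2^{-\nu}$. By Rolle's theorem, $f_1$ has a bounded number of zeros on each of the above intervals. Hence $|E(y)|=\sum_\nu\omega_\nu(y)$. Changing variables on the intervals where $f_0$ is monotone gives $\omega_\nu\le C\eps2^\nu$. On the other hand, $(f_0,f_1)$ is a $C^1$ submersion near $(\tau,\bar y)$ by transversality, so
\[
\int_Y\omega_\nu\,dy\le\big|\{(t,y):|f_0|\le\eps,\ |f_1|\le2^{-\nu}\}\big|\le C\eps2^{-\nu}.
\]
The two bounds give $\|\omega_\nu\|_{L^\rho(Y)}\le C\eps\,2^{\nu(1-2/\rho)}$. Since $\rho<2$, summation over $\nu$ proves \eqref{Lrho}.
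\end{proof}

To show that these exponents are optimal, we need tangencies which survive perturbation. We call $Q$ \emph{coercive} if $Q(e,e)\ge\gamma\|v\|_2^2$ for some $\gamma>0$ and all $e=(\chi,v)\in\mathcal D$.

\begin{lemma}\label{lem-persist}
Let $\bar z$ be a transversal regular extremal with exactly one contact $(\tau,j)$, of order $q$, where $0<\tau<1$. Assume that $Q$ is coercive. Then every problem whose data $(\ell,L,\varphi,h,g,c,x_0)$ are sufficiently close to the given ones has an extremal near $\bar z$ with the same properties.
\end{lemma}

\begin{proof}
Take the map $\mathcal F$ from Step 3 of the proof of Theorem \ref{thm-gen}. By \eqref{equiv}, $D_\zeta\mathcal F$ is onto at $\bar\zeta$. As a $C^1$ function of $\zeta$, this map depends continuously on the data. So the perturbed map has a zero $\zeta=(\pi,t_1)$ near $\bar\zeta$ at which its derivative is onto.

We check that the corresponding broken trajectory is a true one. On the two arcs, each component of $\sigma^{I^\nu}$ keeps the sign which it has along $\bar z$, except possibly the $j$-th component near $t_1$. By the equation $\mathcal F=0$ and \eqref{triang}, this component has a zero of order at least $q$ at $t_1$ on both arcs. Its $q$-th derivative keeps its nonzero sign in a fixed neighborhood of $\tau$. So the $j$-th component also has the right sign. The two expressions for $(u,\theta)$ agree at $t_1$, because $\sigma_j^{I^\nu}$ vanishes there. We have thus obtained a feasible KKT point with continuous $(u,\theta)$ and exactly one contact, of order $q$.

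Conditions $(R1)$--$(R3)$ and the coercivity of $Q$ persist by continuity, and coercivity implies $(R4)$. The derivative $D\Psi$ can be computed from broken trajectories, so it remains invertible. This implies $(R5)$: every $\delta\pi$ gives an element $d\in\mathcal N$, and $h_*'\delta x(1)$ and $D\hat Jd$ are components of $D\Psi\,\delta\pi$. Transversality follows from \eqref{equiv}.
\end{proof}

\begin{theorem}\label{thm-sharp}
Let $2\le q\le k$. There is a nonempty open set of problems with $k$ objectives and $n=m=r=1$, each of which has a transversal regular extremal where $V$ is not $C^{2,\alpha}$ for any $\alpha>1/q$. For $q=2$, in addition, $V\notin W^{3,2}$ in any neighborhood of $\bar y$.
\end{theorem}

\begin{proof}
Consider the constraints $\dot x=u$, $x(0)=0$, $x(1)\le1$, $u\le0$, and the objectives
\[
J_i=-\int_0^1t^{i-1}u\,dt\quad(i<k),\qquad J_k=\frac12\int_0^1\Big(u+(t-\tfrac12)^q+\sum_{i<k}t^{i-1}\Big)^2dt .
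\]
The endpoint constraint is inactive. The equation $\Psi_0=0$ means $p\equiv0$, so $\hat\lambda$ parametrizes its solutions. For these, $u=\min(\sigma,0)$ and
\[
\sigma=-(t-\tfrac12)^q+\sum_{i<k}(\lambda_i-1)t^{i-1}.
\]
Take $\bar\lambda=(1,\dots,1)$. There is one contact, of order $q$, at $t=1/2$. Conditions $(R1)$--$(R4)$ hold, with $Q(e,e)=\|v\|_2^2$. Condition $(R5)$ holds because the constraint is inactive on $(1/2,1]$ and the monomials are linearly independent there.

A variation of $\hat\lambda$ adds to $\sigma$ an arbitrary polynomial of degree at most $k-2$. So it varies the derivatives of orders $0,\dots,q-2$ at $1/2$ arbitrarily. A variation of the contact time changes, to first order, only the derivative of order $q-1$, and at a nonzero rate. Hence the extremal is transversal. Lemma \ref{lem-persist} and Theorem \ref{thm-cons}$(iv)$ give the first assertion.

Let $q=2$, and take any of the perturbed problems with its extremal. Define $f_0,f_1$ as in the proof of Theorem \ref{thm-cons}, with $I=\emptyset$. At $(\tau,\bar y)$ we have $\partial_tf_1\ne0$, $\partial_tf_0=0$ and $\nabla_yf_0=a_\tau\ne0$. Solve $f_1=0$ for $t=t(y)$. Then $f_0(t(y),y)=0$ defines a $C^1$ hypersurface through $\bar y$ with normal $a_\tau$ there (a point if $k=2$). For nearby $y$ on this hypersurface, $z(y)$ has exactly one contact of order $2$ and none of higher order. It is regular by the last paragraph of the proof of Lemma \ref{lem-persist}.

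By Theorem \ref{thm-sing}, the restriction of $V$ to every nearby line parallel to $a_\tau$ has a nonzero term of degree $5/2$ where the line crosses the hypersurface. If $V$ belonged to $W^{3,2}$, so would almost all these restrictions. By the Cauchy--Schwarz inequality, their second derivatives would have increments $o(|s|^{1/2})$ over steps of length $|s|$. This is a contradiction.
\end{proof}

The following examples explain the role of the hypotheses.

\begin{example}
Let $\dot x=u_2$, $x(0)=0$, $J_1=-\int_0^1(u_1+u_2)\,dt$ and $J_2=\frac12\int_0^1|u|^2dt$. Impose either $x(1)\le1$ or $u_2(t)\le1$. In both cases the Pareto optimal controls are constant, and
\[
V(y)=\tfrac14y^2\quad(-2\le y<0),\qquad V(y)=\tfrac12+\tfrac12(y+1)^2\quad(y\le-2).
\]
So $V''$ jumps at $y=-2$. In the first case the active endpoint constraint has a zero multiplier, which $(R3)$ excludes. In the second case the extremal is regular but has infinite order. Thus some capacities must be excluded.
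\end{example}

\begin{example}\label{ex-pli}
Let $\dot x=u_1$, $x(0)=0$, $J_1=-x(1)$ and $J_2=\int_0^1(\frac12|u|^2+u_2)\,dt$, with the constraints
\[
-u_2\le c_1(t),\qquad x-u_2\le c_2(t).
\]
Both gradients in $u$ equal $(0,-1)$, so they are positively linearly independent. Let $c$ be any capacity close to $(0,t^2+\frac14)$, and put $\phi=c_2-c_1$. Let $b_0>0$ be the minimum of $\phi(t)/t$ on $(0,1]$. It is attained at a single time $\tau$ near $1/2$.

For a given state, the best choice of the second control is $u_2=-c_1+(x-\phi)_+$. Write $x=bt+\chi$ with $\chi(0)=\chi(1)=0$. The front of this convex problem is $V(-b)=\text{const}+b^2/2+E(b)$, where $E(b)=0$ for $0<b\le b_0$ and
\[
E(b)\ge\inf_\chi\ \frac12\int_0^1\big(\dot\chi^2+(bt+\chi-\phi)_+\big)dt .
\]
Let $b=b_0+\eps$ with $\eps>0$ small. If $\|\dot\chi\|_2\ge\eps\tau/4$, the first term contributes at least $\eps^2\tau^2/32$. Otherwise $|\chi|\le\eps\tau/4$, and
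\[
bt+\chi-\phi\ge\eps t-\eps\tau/4-C(t-\tau)^2\ge\eps\tau/4
\]
on an interval of length at least $\sqrt\eps/C$. In both cases we get $E(b_0+\eps)\ge\eps^2/C$. So $V$ is not twice differentiable at $-b_0$, for an open set of capacities. The corresponding extremal has $u=(b_0,-c_1)$ and $\theta=(1-c_1,0)$. It satisfies $(R2)$--$(R5)$, and it violates $(R1)$ only at $\tau$.
\end{example}

\section{Application to the smart grid model}

In the model of \cite[Section 4]{AK}, the controls are solar, wind and conventional power. The states are stored energy, grid load and emissions. We list the production cost last and allow all three capacities to depend on time:
\begin{align*}
&J_1=-\int_0^1(u_1+u_2)\,dt,\quad J_2=x_3(1),\quad J_3=\int_0^1(x_2-x_2^{\rm target})^2dt,\quad J_4=\int_0^1\sum_{i=1}^3\gamma_iu_i^2\,dt,\\
&\dot x_1=\eta_0(u_1+u_2+u_3-x_2),\qquad\dot x_2=f(t,x_2)+\sum_{i=1}^3b_i(t)u_i,\qquad\dot x_3=\alpha_3u_3,\\
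&x_1(1)\le x_1^{\max},\qquad u_1\le c_1(t),\qquad u_2\le c_2(t),\qquad tu_1+tu_2+u_3\le c_3(t).
\end{align*}
We assume that $f$ and $b_i$ are smooth and that $\gamma_i>0$. Then $(R1)$ and $(R2)$ hold automatically. We shall also use the following data, chosen for ease of computation:
\begin{equation}\label{data}
\begin{gathered}
\gamma_i=\tfrac12,\quad\eta_0=\alpha_3=x_1^{\max}=1,\quad x_2^{\rm target}=0,\quad x_0=(0,1,0),\quad b=(0,0,1),\\
f=2-t,\qquad c_1=c_2=2,\qquad c_3(t)=3t-2+(t-\tfrac12)^4 .
\end{gathered}
\end{equation}

\begin{theorem}
$(i)$ For a residual set of capacities, the local Pareto front of the model is of class $C^{2,1/4}$ and $W^{3,\rho}$, $1\le\rho<2$, at every regular extremal.

\noindent$(ii)$ For the data \eqref{data}, the control $\bar u=(1,1,t-2)$ is a regular extremal and a Pareto solution, and
\[
V(\bar y+\eta)=P_2(\eta)+\tfrac{64}{135}(a^T\eta)_+^{9/4}+o(|\eta|^{9/4})\qquad\text{with }a\ne0 .
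\]
For all data close to \eqref{data} there is a regular extremal at which the local front is not $C^{2,\alpha}$ for any $\alpha>1/4$.
\end{theorem}

\begin{proof}
Assertion $(i)$ follows from Theorems \ref{thm-gen} and \ref{thm-cons} with $k=4$.

For the data \eqref{data}, with $\theta=0$ and $l=0$, the KKT system reduces to
\[
u_1=u_2=\lambda_1,\qquad\dot u_3=2\lambda_3x_2,\quad u_3(1)=-\lambda_2,\qquad\dot x_2=2-t+u_3,\quad x_2(0)=1 .
\]
For $\hat\lambda=(1,1,\frac12)$ it is solved by $\bar u$ and $\bar x_2\equiv1$. Here $\bar x_1(1)=-\frac12$ and $\sigma_3=-(t-\frac12)^4$. So the point is feasible and has a single contact, of order $4$. It is a Pareto solution because the problem is convex and the weights are positive.

The form $Q(e,e)=\int_0^1(|v|^2+\chi_2^2)\,dt$ is coercive. We have $\mathcal N=\mathcal D$, and the derivatives of $J_1,J_2,J_3$ are represented by the linearly independent functions $(-1,-1,0)$, $(0,0,1)$ and $(0,0,2(1-t))$. Hence the extremal is regular.

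The variations in the kernel of $D\Psi_0$ are described by
\[
\delta\dot u_3=\delta x_2+2\delta\lambda_3,\qquad\delta\dot x_2=\delta u_3,\qquad\delta x_2(0)=0,\qquad\delta u_3(1)=-\delta\lambda_2 .
\]
Thus $\delta\sigma_3=2t\,\delta\lambda_1+\delta u_3$ ranges over the span of $t$, $\exp(t)$ and $\exp(-t)$. The Wronskian of these functions is $2t$, which is nonzero at $t=1/2$. So the derivatives of $\sigma_3$ of orders $0,1,2$ at the contact can be varied arbitrarily. Moving the contact time varies only the derivative of order $3$. The extremal is therefore transversal.

In \eqref{expansion} we have $q=4$, $n_\tau^-=2$, $n_\tau^+=0$, $|\beta_\tau|=1$ and $M_\tau=|(\frac12,\frac12,1)|^2=\frac32$. This gives the coefficient $64/135$. The last assertion follows from Lemma \ref{lem-persist} and Theorem \ref{thm-cons}$(iv)$.
\end{proof}

Since $\nabla V=-\hat\lambda$, the theorem describes the marginal costs of the first three objectives. For generic capacities, near every regular extremal, they are $C^{1,1/4}$ functions of the target values. The exponent is attained where the combined input limit is touched to fourth order, and small changes of the data do not remove such a point.

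\end{document}
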